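# An Uncertainty Principle for Discrete Signals in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nam measured the spread of a finite signal by its mean squared distance from a point of a circle, and announced an approximate Heisenberg inequality for a class of admissible signals. We replace the circle by a flat torus of dimension $d$ and ask how many samples the Heisenberg inequality of $\mathbb R^d$ needs. All results are asymptotic: the length is $N$, $d\to\infty$ and $N^{1/d}\to n\in(1,\infty)$. For random tori carrying the ordinary $N$-point Discrete Fourier Transform, the threshold is exactly $n=e$. Above it, the time and frequency variances of *every* signal add up to at least the continuous value $d/(2\pi)$, up to an exponentially small error, and discrete Gaussians are optimal to the same accuracy. Below it, the inequality fails by a constant factor. No choice of tori works for $n<e/2$. For localized signals, with spread measured by a concentration radius, we find the threshold that is best possible over all tori: to exponential order, $N$ must exceed the time-bandwidth product. The main tool is a norm bound for sums of positive operators over a random sublattice.

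## I. Introduction

A window for time-frequency analysis should be concentrated in both time and frequency, and the uncertainty principle limits how well this can be done. For $f\in L_2(\mathbb R^d)$, put
$$\hat f(\xi):=\int f(t)e^{-2\pi i\xi\cdot t}dt,\qquad v_f:=\inf_{a\in\mathbb R^d}\frac1{\|f\|^2}\int|t-a|^2|f(t)|^2dt,\qquad \sigma^2:=\frac d{4\pi}.$$
The classical statement is the following (see [2]).

**Theorem 1.** *Every nonzero $f\in L_2(\mathbb R^d)$ satisfies $v_fv_{\hat f}\ge\sigma^4$. Equivalently, $sv_f+s^{-1}v_{\hat f}\ge2\sigma^2$ for all $s>0$. Gaussians attain these bounds.*

Computations use finitely many samples. Nam [1] asked what remains of Theorem 1 after a function on $\mathbb R$ is periodized and sampled. He announced that the inequality survives approximately if the function, its Fourier Transform and their derivatives are small outside one period. He also suggested that discrete Gaussians are nearly optimal among all signals.

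How far can this link between the two settings be pushed? Applying the construction in each of $d$ coordinates is wasteful: with any fixed number of samples per coordinate, it loses a fixed fraction of the constant (Section III-B). Can another geometry keep the constant with a bounded number of samples per dimension? Can it do so for all signals?

We show that three samples per dimension are enough, and that the threshold for a random geometry is $e$. Thus the $N$-point Discrete Fourier Transform, with suitable distances on its indices, reproduces the sharp bound on $v_f+v_{\hat f}$ in dimension almost $\ln N$. We also prove lower bounds on $N$ that hold for every choice of sampling and periodization lattices.

## II. Finite Uncertainty Relations: Earlier Works

### A. Spreads Defined by a Distance

The closest work is [1], whose definitions we keep. Massar and Spindel [3] proved a finite uncertainty relation for trigonometric spreads. Cotfas and Dragoman [4] studied discrete Gaussians as states of almost minimal uncertainty. Somma [5] showed that sampled Hermite functions are exponentially accurate approximate eigenvectors of a finite oscillator. Thakuria et al. [6] described the attainable covariance matrices by analytic and numerical methods. These works use one-dimensional geometry and recover the continuous constant as the number of samples on the axis grows.

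Werner [7] expressed uncertainty relations for arbitrary invariant metrics as ground state problems, a viewpoint that we use. Führ [8] proved a Heisenberg inequality on a large class of abelian groups. That class excludes finite groups, and the constant is not sharp on $\mathbb R^d$. We know of no earlier result that gives the Euclidean constant for all finite signals with boundedly many samples per dimension.

### B. Concentration and Random Codes

Donoho and Stark [9] bound simultaneous concentration on two sets in terms of their cardinalities. Polyanskiy and Samorodnitsky [10] found the sharp condition for Hamming balls in the cube. Our Theorem 4 is of this type, for balls in tori. The lattice pairs below also underlie the quantum codes of Gottesman, Kitaev and Preskill [11]. Harrington and Preskill [12] studied random codes of that kind under Gaussian noise.

Our key lemma grows a random subspace one vector at a time while following a potential. This idea comes from list decoding [13] and linear hashing [14], where the summands are scalars. For independent operator summands, the corresponding bounds are the noncommutative Rosenthal and matrix Chernoff inequalities [15], [16]. We need operator summands indexed by a subgroup, and these are far from independent.

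## III. Discrete and Continuous Uncertainty in Many Dimensions

### A. Grids and Spread Measures

A *grid* is a pair $(\Lambda,M)$ of full-rank lattices in $\mathbb R^d$ with $\Lambda\subset M^*$, where the star denotes the dual lattice. Its *size* is $N=[M^*:\Lambda]=\det\Lambda\det M$. A *signal* is a function $\mathbf x$ on $M^*/\Lambda$, and
$$\hat{\mathbf x}(k):=N^{-1/2}\sum_{j\in M^*/\Lambda}\mathbf x(j)e^{-2\pi ij\cdot k},\qquad k\in\Lambda^*/M.$$
Put $V(t):=\operatorname{dist}(t,\Lambda)^2$ and $W(\xi):=\operatorname{dist}(\xi,M)^2$. For $\|\mathbf x\|=1$, define
$$v_{\mathbf x}:=\min_{a\in\mathbb R^d}\sum_jV(j-a)|\mathbf x(j)|^2,\qquad v_{\hat{\mathbf x}}:=\min_{b\in\mathbb R^d}\sum_kW(k-b)|\hat{\mathbf x}(k)|^2.$$
For $d=1$ and $\Lambda=M=\sqrt N\mathbb Z$, these are Nam's measures.

We also use the *concentration radius* $r_{\mathbf x}$, the least radius of a closed ball in $\mathbb R^d/\Lambda$ that carries at least two thirds of the energy of $\mathbf x$. The radius $r_{\hat{\mathbf x}}$ is defined in the same way in $\mathbb R^d/M$. The spreads of any nonzero signal are those of its normalization.

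Shifting, periodizing and sampling a Schwartz function $f$ gives the signal
$$\mathbf x_f^{a,b}(j):=(\det M)^{-1/2}\sum_{t\in j-a+\Lambda}f(t)e^{2\pi ib\cdot t}.$$
By Poisson summation,
$$\hat{\mathbf x}_f^{a,b}(k)=(\det\Lambda)^{-1/2}\sum_{\xi\in k-b+M}\hat f(\xi)e^{-2\pi ia\cdot(\xi+b)}.\tag{1}$$
With $h_0(t):=2^{d/4}e^{-\pi|t|^2}$, we call the signals $\mathbf x^{a,b}_{h_0}$ *discrete Gaussians*.

Let $a,b$ be uniform in fundamental parallelepipeds of $M^*$ and $\Lambda^*$. Expansion in Fourier series in $b$ shows that $f\mapsto(\mathbf x_f^{a,b})_{a,b}$ extends to a unitary map of $L_2(\mathbb R^d)$ onto the square integrable signal-valued functions of $(a,b)$. This is the Zak transform. It turns multiplication by a $\Lambda$-periodic function $U$ into multiplication by $U(j-a)$. In particular,
$$\mathbb E_{a,b}\sum_jU(j-a)|\mathbf x^{a,b}_f(j)|^2=\int U|f|^2.\tag{2}$$
By (1), the same statements hold in frequency.

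### B. How Many Samples?

An impulse has $v_{\mathbf x}v_{\hat{\mathbf x}}=0$, as noted in [1]. The additive form of Theorem 1 is therefore the one that can hold for all signals. Define
$$\mathcal E(s):=\frac1{2\sigma^2}\min_{\mathbf x\ne0}\left(sv_{\mathbf x}+s^{-1}v_{\hat{\mathbf x}}\right).$$
Since $V(t),W(t)\le|t|^2$, applying (2) to a Gaussian shows that $\mathcal E(s)<1$ on every grid. For the Cartesian grid $\Lambda=M=\sqrt n\,\mathbb Z^d$, with $n$ an integer, the minimization separates over the coordinates. There $\mathcal E(1)$ is a constant below $1$, independent of $d$.

We use the following *random cyclic grid* instead. Choose $\Lambda$ from the invariant (Haar) probability measure on lattices of determinant $\sqrt N$. Let $M$ be the kernel of a uniformly random surjective homomorphism $\Lambda^*\to\mathbb Z_N$. Then $\det M=\sqrt N$, and the dual groups $M^*/\Lambda$ and $\Lambda^*/M$ are cyclic. After a choice of generators, $\hat{\mathbf x}$ is the ordinary Discrete Fourier Transform. Only the distances are random.

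*Conventions.* From now on $d\to\infty$, and $N=N(d)$ is any sequence of integers with $N^{1/d}\to n\in(1,\infty)$. "With high probability" (w.h.p.) means with probability tending to one. We write $B_r$ for the closed ball of radius $r$ about $0$, and define $R$ by $\operatorname{vol}B_R=\sqrt N$. Stirling's formula gives
$$R^2=(\kappa+o(1))\sigma^2,\qquad\kappa:=2n/e.$$

### C. Uncertainty for All Signals

**Theorem 2.**

*(i) For the random cyclic grid and each fixed $s>0$,*
$$\mathcal E(s)\to\min\Big\{1,\frac{ns}e,\frac n{es}\Big\}\quad\text{in probability}.$$

*(ii) Fix $n>e$ and $\beta\in(2/n,1)$. With high probability, every nonzero signal on the random cyclic grid satisfies*
$$v_{\mathbf x}+v_{\hat{\mathbf x}}\ge\frac d{2\pi}-\beta^{d/4},$$
*and every discrete Gaussian satisfies $v_{\mathbf x}+v_{\hat{\mathbf x}}\le\frac d{2\pi}+\beta^{d/4}$.*

*(iii) If $n<e/2$, there is $\epsilon>0$ such that, for large $d$, every grid of size $N$ has $\mathcal E(1)\le1-\epsilon$.*

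Since $\log\mathcal E$ is $1$-Lipschitz in $\log s$, the convergence in (i) is locally uniform. Taking $s=(v_{\hat{\mathbf x}}/v_{\mathbf x})^{1/2}$ gives a product form. If $n\ge e$, then w.h.p. $v_{\mathbf x}v_{\hat{\mathbf x}}\ge(1-o(1))\sigma^4$ for all signals for which this $s$ lies in $[e/n,n/e]$.

### D. Uncertainty for Localized Signals

We may also restrict attention to localized signals, in the spirit of [1]. For concentration radii, we can then determine the largest possible range of validity. Say that a grid has property $\mathrm H(u,\epsilon)$ if
$$r_{\mathbf x}r_{\hat{\mathbf x}}\ge(1-\epsilon)\sigma^2\quad\text{whenever}\quad r_{\mathbf x}^2,\ r_{\hat{\mathbf x}}^2\le u\sigma^2.$$
By (2), every grid carries a discrete Gaussian with both radii at most $(1+o(1))\sigma$. So for $u>1$ and large $d$ the class is not empty, and the constant $\sigma^2$ cannot be improved.

**Theorem 3.** *Fix $u>1$.*

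*(i) If $u<2n/e$, then for each $\epsilon>0$ the random cyclic grid has $\mathrm H(u,\epsilon)$ w.h.p.*

*(ii) If $u>2n/e$, there is $\epsilon>0$ such that, for large $d$, no grid of size $N$ has $\mathrm H(u,\epsilon)$.*

With $r^2=u\sigma^2$, the dividing line is $N=(\operatorname{vol}B_r)^2e^{o(d)}$, the time-bandwidth product.

The positive results rest on the following estimate. Let
$$\mathcal R:=\{(u,w)\in[0,\kappa)^2:uw<1\}.$$

**Theorem 4.** *For each compact $\mathcal K\subset\mathcal R$ there is $c>0$ such that, w.h.p. on the random cyclic grid,*
$$\sum_{V(j-a)\le u\sigma^2}|\mathbf x(j)|^2+\sum_{W(k-b)\le w\sigma^2}|\hat{\mathbf x}(k)|^2\le1+e^{-cd}$$
*for all $(u,w)\in\mathcal K$, all $a,b$ and all unit signals $\mathbf x$.*

Theorem 4 cannot be proved by keeping the periods apart. For large $d$, balls of radius above $0.67R$ about the points of $\Lambda$ always overlap [17]. Instead, we regard the periodized concentration operator as a sum of continuous concentration operators over a random sublattice. Each term is exponentially small, and so is the average load. Section IV shows that the sum is then exponentially small too. Section V deduces the variance bounds, and Section VI proves the negative results.

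## IV. Concentration on Periodic Sets

### A. Random Lattices

Write $\lambda_i(\Gamma)$ for the successive minima of a lattice $\Gamma$, and put $\Gamma^\circ:=\Gamma\cap B_{d^2}$. We use the following published facts.

- For a Haar lattice $\Gamma$ and measurable $\phi\ge0$, we have $\mathbb E\sum_{\gamma\ne0}\phi(\gamma)=(\det\Gamma)^{-1}\int\phi$ (Siegel [18]).
- Every lattice satisfies $\lambda_1(\Gamma)\lambda_d(\Gamma^*)\le d$ and has covering radius at most $d/\lambda_1(\Gamma^*)$ (Banaszczyk [19]).
- Every lattice has a basis of vectors of length at most $d\lambda_d(\Gamma)$ [20, Ch. V].

The dual of a Haar lattice is Haar. So is the kernel of a uniform surjection from a Haar lattice onto a cyclic group, because its law is $SL_d(\mathbb R)$-invariant. In particular, $M$ is Haar. The first two facts show that a Haar lattice w.h.p. satisfies
$$\lambda_1(\Gamma)\ge c\sqrt d(\det\Gamma)^{1/d},\qquad\text{covering radius}\le C\sqrt d(\det\Gamma)^{1/d},\tag{3}$$
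with absolute constants.

### B. Operator Sums over Random Subgroups

**Lemma 1.** *Let $q\ge d$ be prime, $m\ge4$ even, and $0\le k\le d$. Let $K_y$, $y\in\mathbb F_q^d$, be positive operators with*
$$\|K_y\|\le\eta,\qquad\Big\|\sum_yK_y\Big\|\le q^{k+1}\eta,\qquad\sum_y\operatorname{tr}K_y=D\in(0,\infty).$$
*Put $K_S:=\sum_{y\in S}K_y$, and let $\Phi(C):=\sum_S\operatorname{tr}K_S^m$, where $S$ runs over the cosets of a subspace $C$. If $C$ is uniform of codimension $k$, then*
$$\mathbb E\,\Phi(C)\le D\,(q^{m^2}\eta)^{m-1}.$$

*Proof.* Generate a chain $\{0\}=C_d\subset\dots\subset C_k=C$ by adding a uniform line of the quotient at each step. A coset of $C_{i-1}$ consists of $q$ cosets of $C_i$. Call their operators $A_1,\dots,A_q$, and set
$$h:=m/2,\qquad\phi:=\sum_s\operatorname{tr}A_s^m,\qquad\psi:=\sum_{s\ne t}\operatorname{tr}A_s^{m-1}A_t.$$

The Araki–Lieb–Thirring inequality [21] gives $\|AB\|_h^h\le\operatorname{tr}A^hB^h$ for positive $A,B$ and $h\ge2$, where $\|\cdot\|_h$ is the Schatten norm. Expand this trace in the eigenbases of $A$ and $B$, and use $2x^hy^h\le x^{m-1}y+xy^{m-1}$. We get $\|A_sA_t\|_h^h\le\psi$ for $s\ne t$.

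Each nonconstant word of length $m$ in the $A_s$ has two adjacent distinct letters. By Hölder's inequality, its trace has modulus at most $\psi^{1/h}\phi^{1-1/h}$. Using $x^{1/h}y^{1-1/h}\le x+y$ with $y=\phi/d$, and $d\le q$, we obtain
$$\operatorname{tr}\Big(\sum_sA_s\Big)^m\le\phi+q^m\psi^{1/h}\phi^{1-1/h}\le(1+1/d)\phi+q^{(m+1)h}\psi.$$

Two distinct cosets of $C_i$ merge with probability $(q-1)/(q^i-1)\le q^{1-i}$. With $b_i:=q^{(m+1)h+k+2-i}\eta$, the bound on $\|\sum K_y\|$ therefore gives
$$\mathbb E[\Phi(C_{i-1})\mid C_i]\le(1+1/d)\Phi(C_i)+b_i\sum_S\operatorname{tr}K_S^{m-1},$$
where $S$ runs over the cosets of $C_i$. By Hölder's inequality for the eigenvalues, the last sum is at most $D^{1/(m-1)}\Phi(C_i)^{(m-2)/(m-1)}$.

Put $y_i:=(\mathbb E\Phi(C_i)/D)^{1/(m-1)}$. Then $y_d\le\eta$, and Jensen's inequality yields
$$y_{i-1}^{m-1}\le(1+1/d)y_i^{m-1}+b_iy_i^{m-2}.$$
Hence $y_{i-1}\le(1+1/d)(y_i+b_i)$, and $y_k\le e(1+2q^{(m+1)h+1})\eta\le q^{m^2}\eta$. ∎

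We next pass to cyclic quotients of arbitrary order.

**Lemma 2.** *Let $\Gamma$ be a lattice with $\lambda_1(\Gamma)\ge1/d$, let $J\le d^d$ be a positive integer, and let $\eta\ge e^{-d}$. Let $K_\gamma$, $\gamma\in\Gamma^\circ$, be positive operators with*
$$\|K_\gamma\|\le\eta,\qquad\Big\|\sum_\gamma K_\gamma\Big\|\le J\eta,\qquad\sum_\gamma\operatorname{tr}K_\gamma\le e^{d\log^2d}.$$
*If $\chi:\Gamma\to\mathbb Z_J$ is a uniform surjective homomorphism, then w.h.p., uniformly in these data,*
$$\max_{l\in\mathbb Z_J}\Big\|\sum_{\chi(\gamma)=l}K_\gamma\Big\|\le\eta\exp(d^{4/5}).$$

*Proof.* A uniform homomorphism is surjective with probability at least $1-\sum_{p\text{ prime}}p^{-d}$, so we may drop surjectivity.

The lattice $\Gamma^*$ has a basis of vectors of length at most $d^3$. Use the dual basis to identify $\Gamma$ with $\mathbb Z^d$. Then $|\gamma|_1\le L:=2d^6$ for $\gamma\in\Gamma\cap B_{2d^2}$. Also $\chi(\gamma)=z\cdot\gamma\bmod J$, with $z$ uniform in $\{0,\dots,J-1\}^d$.

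Choose a prime $q\in[e^{d^{1/4}},2e^{d^{1/4}}]$ and an even $m\sim d^{1/4}$. Put $k:=\lfloor\log_qJ\rfloor\le d^{3/4}\log d$. Let $\zeta$ be independent of $z$ and uniform in $[0,1)^d$. Then $y:=(z+\zeta)/J$ is uniform in $[0,1)^d$. Its digit vectors
$$\ell_i:=\lfloor q^iy\rfloor\bmod q,\qquad1\le i\le k,$$
are independent and uniform in $\mathbb F_q^d$. With high probability they are linearly independent. Given that event, their common kernel $C$ is uniform of codimension $k$.

Suppose that $\chi(\gamma)=0$ and $|\gamma|_1\le L$. In the identity
$$\lfloor q^iy\rfloor\cdot\gamma=q^i\frac{z\cdot\gamma}J+\Big(\frac{q^i\zeta}J-\{q^iy\}\Big)\cdot\gamma,$$
the first term is a multiple of $q$. The second is therefore an integer, and its modulus is at most $L$. Apply this to differences of points of $\Gamma^\circ$. It shows that each fibre of $\chi$ in $\Gamma^\circ$ meets at most $(2L+1)^k$ cosets of $C$.

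For large $d$, reduction modulo $q$ is injective on $\Gamma^\circ$. Apply Lemma 1, placing zero operators at the unused residues. By Markov's inequality, w.h.p. every fibre sum has norm at most
$$(2L+1)^k\cdot2(D/\eta)^{1/m}q^{m^2}\eta\le\eta\exp\big(O(d^{3/4}\log^2d)\big).\qquad∎$$

To use Lemma 2 for a Haar lattice $\Gamma$ with $(\det\Gamma)^{1/d}\asymp1$, we realize $\Gamma$ as the kernel of a uniform surjection $\Gamma_0\to\mathbb Z_{d^d}$. Here $\Gamma_0$ is Haar of determinant $d^{-d}\det\Gamma$, and we call it the *parent* of $\Gamma$. By (3), w.h.p. $\lambda_1(\Gamma_0)\ge1/d$ and $\Gamma_0$ has covering radius at most $1$. Counting Voronoi cells then gives
$$\#\big(\Gamma_0\cap(t+B_r)\big)\le d^d\operatorname{vol}B_{r+1}/\det\Gamma\quad\text{for all }t,r.\tag{4}$$

For a given $r=O(\sqrt d)$, apply Lemma 2 to the scalars $K_\gamma=1_{B_{r+1}}(\gamma)$, $\gamma\in\Gamma_0^\circ$. Every point of $\mathbb R^d$ is within distance $1$ of $\Gamma_0$, and the lemma controls all cosets of $\Gamma$. So w.h.p.
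$$\sup_t\#\big(\Gamma\cap(t+B_r)\big)\le\exp(d^{4/5})\max\{1,\operatorname{vol}B_{r+2}/\det\Gamma\}.\tag{5}$$

### C. Two Estimates on $\mathbb R^d$

Write $U(Q)$ for multiplication by $U$, and $U(P)$ for the Fourier multiplier with symbol $U$. Set $\omega(S,\Sigma):=\|1_S(Q)1_\Sigma(P)\|$. This quantity is symmetric, increases with each set, and is unchanged when either set is translated. The first estimate is a standard form of the continuous uncertainty principle.

**Lemma 3.** *For each $\epsilon>0$ there is $c>0$ such that $\omega(B_r,B_\rho)\le e^{-cd}$ whenever $r\rho\le(1-\epsilon)\sigma^2$.*

*Proof.* By dilation assume that $r=\rho$. For $y>0$ put $\tau=2\sinh y$. The operator $e^{-\pi\tau|Q|^2/2}e^{-\pi\tau|P|^2}e^{-\pi\tau|Q|^2/2}$ has a positive symmetric kernel. It has the positive eigenfunction $e^{-\pi|t|^2\cosh y}$, with eigenvalue $e^{-dy}$. By Schur's test, this eigenvalue is its norm. Since $1_{B_r}(t)\le e^{\pi\tau(r^2-|t|^2)}$,
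$$\omega(B_r,B_r)^2\le e^{2\pi\tau r^2-dy}\le e^{d((1-\epsilon)\sinh y-y)}.$$
Take $y$ small. ∎

**Lemma 4.** *For any lattices $\Lambda,M$, radii $r,\rho=O(\sqrt d)$ and large $d$,*
$$\omega(\Lambda+B_r,M+B_\rho)\le2\,\omega(\Lambda^\circ+B_{r+1},M^\circ+B_{\rho+1}).$$

*Proof.* Let $\phi$ be the $L_2$-normalized function $\prod_i\cos(\pi\xi_i/(2\sqrt d))$ on $[-\sqrt d,\sqrt d]^d\subset B_d$. Its inverse transform satisfies $\int|t|^2|\check\phi|^2=1/16$, so $\int_{B_1}|\check\phi|^2\ge1/2$.

Suppose that $\hat f$ is supported in $\Sigma$, and put $f_b:=\phi(P-b)f$. Plancherel's theorem in $b$ gives $\int|f_b|^2db=|f|^2*|\check\phi|^2$. Therefore
$$\int_S|f|^2\le2\int\!\!\int_{S+B_1}|f_b(t)|^2dt\,db\le2\sup_b\omega\big(S+B_1,\Sigma\cap(b+B_d)\big)^2\|f\|^2.$$
When $\Sigma=M+B_\rho$, each set $\Sigma\cap(b+B_d)$ lies in a translate of $M^\circ+B_\rho$. Now repeat the argument with time and frequency exchanged. ∎

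### D. Proofs of Theorem 4 and Theorem 3(i)

By monotonicity and compactness, it is enough to treat one $(u,w)\in\mathcal R$. Put $r:=\sigma\sqrt u+2$ and $\rho:=\sigma\sqrt w+2$. We apply Lemma 2 twice. Both times the trace condition holds, because there are $d^{O(d)}$ operators and each trace is a product of two volumes of size at most $d^{O(d)}$.

*Periodization in time.* For $\gamma\in\Gamma_0^\circ$, where $\Gamma_0$ is the parent of $\Lambda$, take
$$K_\gamma:=1_{B_\rho}(P)\,1_{\gamma+B_r}(Q)\,1_{B_\rho}(P).$$
For some $c_1\in(0,1)$, Lemma 3 gives $\|K_\gamma\|\le e^{-c_1d}$, and (4) gives
$$\Big\|\sum K_\gamma\Big\|\le d^d\big((r+1)/R\big)^d\le d^de^{-c_1d}.$$
Let $S:=\Lambda^\circ+B_r$. By Lemma 2, w.h.p.
$$\omega(S,B_\rho)^2\le\Big\|\sum_{\lambda\in\Lambda^\circ}K_\lambda\Big\|\le e^{-c_1d/2}.$$

*Periodization in frequency.* Fix such a $\Lambda$, for which $\Lambda^*$ also satisfies (3) and (5) with radius $\rho$. For $\gamma\in(\Lambda^*)^\circ$, take
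$$K'_\gamma:=1_S(Q)\,1_{\gamma+B_\rho}(P)\,1_S(Q).$$
These operators do not depend on the surjection defining $M$. For some $c_2\in(0,c_1/2)$, we have $\|K'_\gamma\|\le e^{-c_2d}$ and, since $n>1$,
$$\Big\|\sum K'_\gamma\Big\|\le\exp(d^{4/5})\max\big\{1,N((\rho+2)/R)^d\big\}\le Ne^{-c_2d}.$$
Lemma 2 with $J=N$ gives $\omega(S,M^\circ+B_\rho)^2\le e^{-c_2d/2}$ w.h.p. By Lemma 4,
$$\omega(\Lambda+B_{r-1},M+B_{\rho-1})\le e^{-cd}.\tag{6}$$

*Return to finite signals.* Let $\Pi,\Pi'$ be the projections whose quadratic forms are the two sums in Theorem 4. Increase both radii by $1$ and move each centre by at most $1$. The new projections dominate $\Pi$ and $\Pi'$, so their product has norm at least $\|\Pi\Pi'\|$. By the Zak transform, the essential supremum of such norms over the centres is the left side of (6). Hence
$$\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|\le1+e^{-cd},$$
which proves Theorem 4.

For Theorem 3(i), assume $\epsilon<1$ and take $\mathcal K=\{(u',w')\in[0,u]^2:u'w'\le(1-\epsilon)^2\}$. A signal violating $\mathrm H(u,\epsilon)$ would give $4/3\le1+e^{-cd}$. ∎

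## V. Variance Bounds

Throughout this section the grid is the random cyclic grid.

### A. Proof of Theorem 2(i)

Fix a unit signal and centres $a,b$. Let $X:=V(j-a)/\sigma^2$ and $Y:=W(k-b)/\sigma^2$, where $j$ and $k$ have laws $|\mathbf x|^2$ and $|\hat{\mathbf x}|^2$. Suppose that $p_1,p_2$ are increasing homeomorphisms of $[0,\infty)$ such that $\{(u,w):p_1(u)+p_2(w)<m\}\subset\mathcal R$. For $0<m'<m$, Theorem 4 gives
$$\Pr(p_1(X)>y)+\Pr(p_2(Y)>m'-y)\ge1-e^{-cd},\qquad0\le y\le m'.$$
Integrate in $y$ and let $m'\uparrow m$. We find that w.h.p., uniformly in the signal and the centres,
$$\mathbb Ep_1(X)+\mathbb Ep_2(Y)\ge m-o(1).\tag{7}$$
The choice $p_1(u)=su$, $p_2(w)=w/s$, $m=\min\{2,\kappa s,\kappa/s\}$ gives the lower bound.

For the upper bound, we already know that $\mathcal E(s)<1$. Count the points of $M$ in a ball of radius $(1+\delta)R$ whose centre is uniform in $\mathbb R^d/M$. By Siegel's formula, this count has mean and variance $(1+\delta)^d$. It thus vanishes with probability at most $(1+\delta)^{-d}$. Also $W=O(d)$ w.h.p., by (3). So w.h.p. the mean of $W$ over the torus is at most $(1+o(1))R^2$.

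An impulse has $v_{\mathbf x}=0$. Averaging over the centre $b$ shows that it has $v_{\hat{\mathbf x}}\le(1+o(1))R^2$. Hence $\mathcal E(s)\le\kappa/(2s)+o(1)$. In the same way, a constant signal gives $\mathcal E(s)\le\kappa s/2+o(1)$. ∎

### B. Discrete Hermite Functions

For the rest of this section, $n>e$, so $\kappa>2$. Given $a,b$, let $H$ be the Hermitian matrix with quadratic form
$$\sum_jV(j-a)|\mathbf x(j)|^2+\sum_kW(k-b)|\hat{\mathbf x}(k)|^2.$$
A *minimizer* is a triple $(\mathbf x,a,b)$, with $\|\mathbf x\|=1$, that minimizes this form. It satisfies $H\mathbf x=(2\sigma^2-\Delta)\mathbf x$ for some $\Delta>0$. Our task is to bound $\Delta$. We first construct approximate eigenvectors of $H$, and then show that a minimizer has a substantial overlap with them.

Let $h_\alpha$ be the orthonormal Hermite functions, so that $(|Q|^2+|P|^2)h_\alpha=(2\sigma^2+|\alpha|/\pi)h_\alpha$ and $\hat h_\alpha=(-i)^{|\alpha|}h_\alpha$. Put
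$$\mathbf g_\alpha:=\mathbf x^{a,b}_{h_\alpha},\qquad\mathbf e_\alpha:=(2\sigma^2+|\alpha|/\pi-H)\mathbf g_\alpha,\qquad\theta_\Gamma(T):=\sum_{\gamma\in\Gamma}e^{-\pi|\gamma|^2/T}.$$
For fixed $T$, Siegel's formula and Markov's inequality give, w.h.p.,
$$\theta_\Lambda(T),\ \theta_M(T)\le1+d\,T^{d/2}N^{-1/2}.\tag{8}$$

**Lemma 5.** *For each $\beta>2/n$ there is $\tau\in(0,1/4)$ such that, w.h.p., for all $a,b$ and all unit $\mathbf x$,*
$$\sum_\alpha\tau^{|\alpha|}|\langle\mathbf e_\alpha,\mathbf x\rangle|^2\le\beta^{d/2}.$$

*Proof.* We have $\langle\mathbf e_\alpha,\mathbf x\rangle=p_\alpha+p'_\alpha$, where
$$p_\alpha:=N^{-1/4}\sum_{t\in M^*-a}(|t|^2-V(t))\,h_\alpha(t)\,e^{2\pi ib\cdot t}\,\overline{\mathbf x(t+a)}.$$
By (1), $p'_\alpha$ is the corresponding expression in frequency, up to a phase. So it is enough to treat $p_\alpha$. Mehler's formula [22] gives
$$\sum_\alpha\tau^{|\alpha|}h_\alpha(t)h_\alpha(t')=\Big(\frac2{1-\tau^2}\Big)^{d/2}\exp\Big(-\pi\frac{(1+\tau^2)(|t|^2+|t'|^2)-4\tau t\cdot t'}{1-\tau^2}\Big).$$
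The exponential is at most $\exp\big(-\pi\frac{1-\tau}{1+\tau}(|t|^2+|t'|^2)\big)$.

Put $c:=1-2\tau<\frac{1-\tau}{1+\tau}$ and $g(t):=e^{-\pi c|t|^2}$. In each coset $S$ of $\Lambda$ in $M^*-a$, choose a shortest point $t_S$. The factor $|t|^2-V(t)$ vanishes at $t_S$ and is at most $|t|^2$ elsewhere. By Cauchy–Schwarz,
$$\sum_\alpha\tau^{|\alpha|}|p_\alpha|^2\le\frac{C_\tau}{\sqrt N}\Big(\frac2{1-\tau^2}\Big)^{d/2}\sum_S\Big(\sum_{t\in S\setminus\{t_S\}}g(t)\Big)^2.$$
Since $g(t)^2\le g(t)g(t_S)$, the last sum is at most
$$\sum_{\lambda\in\Lambda\setminus0}\ \sum_{t\in M^*-a}g(t)g(t+\lambda)=\sum_{\lambda\ne0}e^{-\pi c|\lambda|^2/2}\sum_te^{-2\pi c|t+\lambda/2|^2}.$$
By Poisson summation, the inner sum is at most $\sqrt N(2c)^{-d/2}\theta_M(2c)$. With (8), we conclude that
$$\sum_\alpha\tau^{|\alpha|}|p_\alpha|^2\le C_\tau\big(c(1-\tau^2)\big)^{-d/2}\big(\theta_\Lambda(2/c)-1\big)\theta_M(2c)\le\big(2/n+O(\tau)+o(1)\big)^{d/2}.$$
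Take $\tau$ small. ∎

**Lemma 6.** *For each sufficiently small $\epsilon>0$, w.h.p. every minimizer satisfies*
$$\sum_{|\alpha|<6\epsilon d}|\langle\mathbf g_\alpha,\mathbf x\rangle|^2\ge1/5.$$

*Proof.* Take $\epsilon<1$ with $2(1+\epsilon)^2<\kappa$. Let $\delta>0$ be small in terms of $\epsilon$.

*Step 1: a minimizer is localized.* Use (7) with $m=2$, $p_2(w)=w$ and
$$p_1(u)=u-c(u-1-\delta)_+,\qquad c=\min\{\delta/(1+\delta),\,1-2/\kappa\}.$$
This is allowed because $p_1(u)\ge2-1/u$ and $p_1(u)\ge2u/\kappa$. A minimizer has $\mathbb EX+\mathbb EY\le2$, so $\mathbb E(X-1-\delta)_+=o(1)$. Thus $X\le1+2\delta$ with probability $1-o(1)$. The same holds for $Y$.

*Step 2: the spectrogram.* Let $d\nu:=e^{-\pi|z|^2}dz$ on $\mathbb C^d$, and define the entire function
$$F(z):=\sum_\alpha\langle\mathbf g_\alpha,\mathbf x\rangle\,(\pi^{|\alpha|}/\alpha!)^{1/2}z^\alpha.$$
The normalized monomials here are orthonormal in $L_2(\nu)$. The Hermite expansion of a time-frequency shift of $h_0$ [22] shows that, for $z=y+i\xi$,
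$$|F(z)|^2e^{-\pi|z|^2}=N^{-1/2}\Big|\sum_{j\in M^*}\overline{\mathbf x(j)}\,e^{2\pi i(b+\xi)\cdot j}\,h_0(j-a-y)\Big|^2.$$
This function is $\Lambda\times M$-periodic. By Parseval's identity, it is a probability density on the quotient torus. Its $y$-marginal is the law of $j-a+Z$ modulo $\Lambda$, where $j$ has law $|\mathbf x|^2$ and $Z$ is independent with density $h_0^2$. By (1), the analogous statement holds for $\xi$.

For $|t|=O(\sqrt d)$, we have $|t+Z|^2=|t|^2+\sigma^2+o(d)$ with probability $1-o(1)$. Put $r^2:=(2+3\delta)\sigma^2$. Step 1 gives the first of the following bounds, and (5) for $\Lambda$ and $M$ gives the second:
$$\int_{B_r\times B_r}|F|^2d\nu\ge\frac12,\qquad\int_{B_R\times B_R}|F|^2d\nu\le\exp(3d^{4/5}).\tag{9}$$

*Step 3: $|F|$ varies slowly.* Divide $[r,(1+\delta)r]\subset[0,R]$ into $\lceil d^{9/10}\rceil$ equal intervals. By (9), the integral over $B_\rho\times B_\rho$ at most doubles as $\rho$ crosses one of them. Let $\psi$ be the function of $\max(|y|,|\xi|)$ that falls linearly from $1$ to $0$ on that interval. Then
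$$A:=\int\psi^2|F|^2d\nu\ge\frac12,\qquad A':=\int|\nabla\psi|^2|F|^2d\nu=O_\delta(d^{4/5})A.$$
On the support of $\psi$ we have $\pi|z|^2\le(1+O(\delta))d$.

We now use a localized form of an identity of Carlen [23]. Since $F$ is holomorphic, the Laplacian of $|F|^2$ equals $4|\nabla|F||^2$ almost everywhere. Put $I:=\int\psi^2|\nabla|F||^2d\nu$. Two integrations by parts give
$$4I=-\int\nabla\psi^2\cdot\nabla|F|^2d\nu-2\pi\int|F|^2\,z\cdot\nabla\psi^2d\nu+4\pi\int(\pi|z|^2-d)\psi^2|F|^2d\nu,$$
with real scalar products in $\mathbb R^{2d}$. Hence $4I\le4\sqrt{IA'}+O(\sqrt{dAA'})+O(\delta)dA$. For large $d$, the function $G:=\psi|F|/\sqrt A$ therefore satisfies
$$\int G^2d\nu=1,\qquad\int|\nabla G|^2d\nu\le2(I+A')/A=O(\delta)d.$$
Gross's logarithmic Sobolev inequality [24] now gives
$$\int G^2\log G^2d\nu\le\frac1\pi\int|\nabla G|^2d\nu=O(\delta)d.$$

Consider the set
$$\Omega:=\Big\{z:|z|^2+\Big|\sum_iz_i^2\Big|\le(1+\epsilon)d/\pi\Big\}.$$
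Under $\nu$, the coordinates are independent, $|z_i|^2$ has mean $1/\pi$, and $z_i^2$ has mean zero. Chernoff's bound gives $\nu(\Omega^c)\le e^{-c(\epsilon)d}$ for large $d$. Jensen's inequality on $\Omega$ and on $\Omega^c$ gives
$$\Big(\int_{\Omega^c}G^2d\nu\Big)\log\frac1{\nu(\Omega^c)}\le\int G^2\log G^2d\nu+\log2.$$
For small $\delta$ we obtain $\int_\Omega G^2d\nu\ge1/2$, and so $\int_\Omega|F|^2d\nu\ge1/4$.

*Step 4: high degrees contribute little.* Let $\Omega':=\sqrt{1+\epsilon}\,\Omega$. The numbers $2|y|^2$ and $2|\xi|^2$ equal $|z|^2\pm\operatorname{Re}\sum z_i^2$. By the choice of $\epsilon$, it follows that $\Omega'\subset B_R\times B_R$.

Both $\Omega$ and $\Omega'$ are invariant under $z\mapsto e^{i\vartheta}z$. So the homogeneous parts $F_l$ of $F$ are orthogonal on each of them. For $l\ge6\epsilon d$, a change of variables gives
$$\int_{\Omega'}|F_l|^2d\nu\ge(1+\epsilon)^{l+d}e^{-\epsilon(1+\epsilon)d}\int_\Omega|F_l|^2d\nu\ge e^{\epsilon^2d}\int_\Omega|F_l|^2d\nu.$$
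By (9), these degrees contribute $o(1)$ in total to $\int_\Omega|F|^2d\nu$. The lower degrees thus contribute at least $1/5$. Extending their integrals to $\mathbb C^d$ proves the lemma. ∎

### C. Proof of Theorem 2(ii)

Choose $\beta'\in(2/n,\beta)$, and let $\tau$ be given by Lemma 5 for $\beta'$. A minimizer satisfies $\langle\mathbf e_\alpha,\mathbf x\rangle=(\Delta+|\alpha|/\pi)\langle\mathbf g_\alpha,\mathbf x\rangle$. Lemmas 5 and 6 give
$$\Delta^2\,\tau^{6\epsilon d}/5\le(\beta')^{d/2}.$$
For small $\epsilon$ and large $d$, this yields $\Delta\le\beta^{d/4}$.

For the discrete Gaussians, Lemma 5 gives $\|\mathbf e_0\|\le(\beta')^{d/4}$ for all $a,b$. By Poisson summation, $\|\mathbf g_0\|^2$ is a sum over $(\lambda,\mu)\in\Lambda\times M$ of terms of modulus $e^{-\pi(|\lambda|^2+|\mu|^2)/2}$, and the term at the origin is $1$. So (8) gives $\|\mathbf g_0\|^2\ge2-\theta_\Lambda(2)\theta_M(2)=1-o(1)$. Consequently
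$$v_{\mathbf g_0}+v_{\hat{\mathbf g}_0}\le\frac{\langle H\mathbf g_0,\mathbf g_0\rangle}{\|\mathbf g_0\|^2}\le2\sigma^2+\frac{\|\mathbf e_0\|}{\|\mathbf g_0\|}\le2\sigma^2+\beta^{d/4}.\qquad∎$$

## VI. Limits for Arbitrary Grids

A lattice can have a tiny determinant because of one very short vector, which hardly changes the distances. A plain volume comparison is therefore not enough. We compare theta functions at two scales, so that such vectors cancel.

**Lemma 7.** *Fix $u>\kappa$, and let $Z$ have density $(2/u)^{d/2}e^{-2\pi|t|^2/u}$. For each sufficiently small $\delta>0$ and all large $d$, every grid of size $N$ satisfies*
$$\min\big\{\Pr(V(Z)\ge(u-\delta)\sigma^2),\ \Pr(W(Z)\ge(u-\delta)\sigma^2)\big\}<1/10.$$

*Proof.* Suppose that both probabilities are at least $1/10$. Since $|Z|^2/\sigma^2\to u$ in probability, the set
$$S:=\{t:|t|^2\le(u+\delta)\sigma^2,\ V(t)\ge(u-\delta)\sigma^2\}$$
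has probability at least $1/20$. Bounding the density on $S$ gives
$$\operatorname{vol}S\ge\tfrac1{20}(eu/2)^{d/2}e^{-\delta d/(2u)}.$$

For $t\in S$ and $\lambda\in\Lambda$ we have $2t\cdot\lambda\le|\lambda|^2+2\delta\sigma^2$. Put $S':=S/(1+2\sqrt\delta)$ and $h:=\delta^{1/4}\sigma$. If $|\lambda|>h$, then $2|t\cdot\lambda|<|\lambda|^2$ on $S'$, so $\lambda\notin S'-S'$. Hence each point lies in at most $\#(\Lambda\cap B_h)$ of the sets $\lambda+S'$. For any $T>0$, this number is at most $e^{\pi Th^2}\theta_\Lambda(1/T)$.

For $y\in\lambda+S'$ and $\eta>0$, we have $|\lambda|^2\ge|y|^2/(1+\eta)-(u+\delta)\sigma^2/\eta$. Integrate the resulting bound for $e^{-\pi|\lambda|^2/T}$ over $\lambda+S'$, and sum over $\lambda$:
$$\theta_\Lambda(T)\operatorname{vol}S'\le e^{\pi Th^2}\,\theta_\Lambda(1/T)\;e^{\pi(u+\delta)\sigma^2/(\eta T)}\big((1+\eta)T\big)^{d/2}.$$
With $T=\delta^{-1/4}$ and $\eta=\delta^{1/8}$, this becomes
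$$\frac{\theta_\Lambda(T)}{\theta_\Lambda(1/T)}\le20\,e^{O(\delta^{1/8})d}\Big(\frac{2T}{eu}\Big)^{d/2}.\tag{10}$$
The same bound holds for $M$.

On the other hand, the inclusion $\Lambda\subset M^*$ and Poisson summation give
$$\theta_\Lambda(1/T)\le\theta_{M^*}(1/T)=\det M\cdot T^{-d/2}\theta_M(T).$$
Multiply this by the same inequality with $\Lambda$ and $M$ exchanged, and use (10). We obtain $400N\ge e^{-O(\delta^{1/8})d}(eu/2)^d$. For small $\delta$ and large $d$, this contradicts $n<eu/2$. ∎

*Proof of Theorem 3(ii).* Apply Lemma 7 with a small $\delta$. By symmetry, assume that the first probability is below $1/10$. Let $f$ be the square root of the density of $Z$. Under $|\hat f|^2$, the quantity $|\xi|^2/\sigma^2$ concentrates at $1/u$.

By (2), there is a nonzero $\mathbf x=\mathbf x_f^{a,b}$ for which the fraction of energy on $\{V(j-a)\ge(u-\delta)\sigma^2\}$ and the fraction on $\{W(k-b)>(u+\delta/2)\sigma^2/u^2\}$ add up to at most $1/5$. Thus
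$$r_{\mathbf x}^2\le(u-\delta)\sigma^2,\qquad r_{\hat{\mathbf x}}^2\le(u+\delta/2)\sigma^2/u^2\le u\sigma^2.$$
Their product is at most $(1-\delta/(2u))\sigma^4$, so $\mathrm H(u,\epsilon)$ fails for $\epsilon=\delta/(5u)$. ∎

*Proof of Theorem 2(iii).* Here $\kappa<1$, so Lemma 7 applies with $u=1$, and $Z$ has density $h_0^2$. We have $V(Z),W(Z)\le|Z|^2$, and $|Z|^2/\sigma^2\to1$ in mean. Hence $\mathbb EV(Z)+\mathbb EW(Z)\le(2-\delta/2)\sigma^2$ for large $d$. By (2), $\mathcal E(1)\le1-\delta/4$. ∎

## VII. Discussion and Conclusion

In high dimensions, Nam's spread measure needs no admissibility condition. On a random cyclic grid with more than $e$ samples per dimension, the sum of the two variances obeys the continuous bound for all signals, up to an exponentially small error. Discrete Gaussians are optimal windows to the same accuracy. For localized signals and concentration radii, random grids reach the time-bandwidth limit, and no grid does better to exponential order.

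Some questions remain. The threshold $e$ in Theorem 2 is exact for random cyclic grids, whereas for the best possible grids we have shown only that it lies in $[e/2,e]$. We do not claim that the error exponent in Theorem 2(ii) is optimal. Our arguments need $d\to\infty$, so they do not address Nam's question in dimension one. Finally, it would be useful to have explicit grids with these properties on which the distances can be computed quickly.
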